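# Wick factorization in a random neural network at fixed connectivity holds up to order $\sqrt N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent diagrammatic calculation gives a Wick formula for the moments and response functions of a random recurrent network at fixed synaptic weights, provided their order stays fixed as $N\to\infty$. We determine how far the order can grow. For noise-driven networks on a finite time interval, at any coupling strength, we prove that the formula holds for moments of $n=o(\sqrt N)$ distinct neurons, with relative root-mean-square error $O(n/\sqrt N)$. This range is sharp. At $n=\tau\sqrt N$, the correlation between a moment and its Wick approximation tends to an explicit Gaussian function of $\tau$. The proof controls the full sum of the perturbation series.

## I. Introduction

The standard model of a strongly recurrent circuit consists of $N$ neurons obeying

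$$\partial_t x_i=-x_i+\sum_j J_{ij}\phi(x_j)+\xi_i. \tag{1}$$

The weights $J_{ij}$ are independent, with mean zero and variance $\sigma^2/N$, and the $\xi_i$ are external inputs. At large $\sigma$ the activity is chaotic [1,2]. Dynamical mean-field theory replaces the network by one neuron in a centered Gaussian field $\eta$:

$$\partial_t x=-x+\eta+\xi,\qquad \langle\eta(t)\eta(t')\rangle_0=\sigma^2C(t,t'),\qquad C(t,t')=\langle\varphi(t)\varphi(t')\rangle_0, \tag{2}$$

where $\varphi(t)=\phi(x(t))$.

Correlations between different neurons depend on the realization of $J$ and are invisible to Eq. (2). Shen and Hu [3] proposed a formula for the pair correlations. Wakhloo [4] derived it diagrammatically, together with a Wick formula for all correlation and response functions of fixed order. Clark [5] obtained the pair formula and the Wick decomposition of moments by a cavity method. A related factorization appears for spiking networks in Ref. [6]. Mathematical work on closely related dynamics has established the mean-field limit [7], its universality [8], and quenched $k$-neuron averages to absolute accuracy $O(\sqrt{k/N})$ [9]. This accuracy does not resolve the Wick formula, whose leading term for $m$ neurons has size $N^{-m/4}$.

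Two questions remain. The error in Ref. [4] is estimated diagram by diagram, with no bound on the sum of the discarded diagrams. The order of the moment is also held fixed, and the range of validity of the formula is unknown. We answer both questions for noise-driven networks on a finite time interval.

Our proof starts from the expansion around mean-field theory of Ref. [4] and the linear comparison network of Refs. [3,5]. We show that the sum of this expansion is analytic in the expansion parameter, uniformly in $N$. The polynomial method, developed for random matrices in Refs. [10,11], then turns power counting into error bounds.

Section II states the results, and Sec. III constructs the expansion. Section IV outlines the argument, which is carried out in Sec. V and the appendices.

## II. Summary of results

Fix any $\sigma>0$ and $T<\infty$, and consider Eq. (1) on $[0,T]$. We make three assumptions.

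1. The function $\phi$ is odd, bounded and Lipschitz.
2. The variables $\sqrt N J_{ij}/\sigma$ are i.i.d., with a fixed symmetric sub-Gaussian law of variance one.
3. The input is $\xi_i=\dot B_i+\dot{\tilde B}_i+\xi_i^c$. Here $B_i,\tilde B_i$ are standard Brownian motions, and $\xi_i^c$ is a continuous centered Gaussian process, possibly zero. The initial value $x_i(0)$ has a symmetric law. These objects are independent of each other and of $J$, and i.i.d. over $i$.

Any positive white-noise intensity reduces to assumption 3 by rescaling $x$. We write $\langle\cdot\rangle$ for the average at fixed $J$, $\langle\cdot\rangle_0$ for the mean-field average, and $\mathbb E_J$ for the average over weights.

Equation (2) has a solution by Schauder's theorem: the self-consistency map is continuous and sends the continuous covariance kernels bounded by $\|\phi\|_\infty^2$ into an equicontinuous subset of them. Theorem 1 applies to every solution, so its one-neuron case shows that the solution is unique.

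Put $\zeta_i=(x_i(0),\tilde B_i,\xi_i^c)$. A *local observable* $F_a$ is a real measurable function of $\zeta_a$ and the path $x_a$ that is odd or even under $(x_a,\zeta_a)\mapsto(-x_a,-\zeta_a)$. Examples are products $g_1(x_a(t_1))\cdots g_k(x_a(t_k))$ of odd functions, so repeated indices are covered.

Response functions are covered as well. Write $B(h)=\int h\,dB$ and $(f,g)=\int_0^Tfg\,dt$. By the Cameron–Martin formula, adding $h\in L^2[0,T]$ to $\xi_a$ inserts $e^{\tilde B_a(h)-(h,h)/2}$ into the average. Derivatives with respect to the inputs therefore insert Hermite polynomials in $\tilde B_a$, which are local observables.

Let $R$ be the operator with kernel $\langle\phi'(x(t))\rangle_0\,e^{-(t-t')}\mathbf 1_{t'<t}$. It satisfies $\|R^k\|\le(\|\phi'\|_\infty T)^k/k!$. For odd $F_a$, define $D_a,P_a\in L^2[0,T]$ by

$$(D_a,h)=\langle F_aB(h)\rangle_0,\qquad P_a(t)=\langle F_a\varphi(t)\rangle_0 .$$

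Set $\mathcal G=\sum_{k\ge1}J^k\otimes R^{k-1}$, $H=C-\sigma^2RCR^\top$ and $\tilde P_a=P_a-\sigma^2RCD_a$. The pair function is

$$\Gamma_{ab}=(D_a,\mathcal G_{ab}\tilde P_b)+(D_b,\mathcal G_{ba}\tilde P_a)+\big(D_a,(\mathcal GH\mathcal G^\top)_{ab}D_b\big). \tag{3}$$

This is the time-domain form of the off-diagonal two-point formula of Ref. [4].

Let $S=W\sqcup E$ be a set of $n$ neurons, with odd observables on $W$ and even ones on $E$. We take $m=|W|$ even, since the moment otherwise vanishes. We compare

$$\mathcal M=\Big\langle\prod_{a\in S}F_a\Big\rangle,\qquad \mathcal W=\prod_{e\in E}\langle F_e\rangle_0\;\operatorname{Haf}_W(\Gamma). \tag{4}$$

The hafnian $\operatorname{Haf}_W(\Gamma)$ is the sum of $\prod\Gamma_{ab}$ over all pairings of $W$.

To describe the size of $\mathcal W$, let $\mathcal A_a$ be the following list of single-site variables, indexed by $k,l\ge1$:

$$\sigma^k(D_a,R^{k-1}\varphi),\qquad \sigma^kB(R^{k-1}P_a),\qquad \sigma^{k+l}B\big(R^{k-1}C(R^\top)^{l-1}D_a\big). \tag{5}$$

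We call these variables *arms*. The length $|X|$ of an arm $X$ is its displayed power of $\sigma$. Define

$$v_{ab}=\sum_{X\in\mathcal A_a}\langle F_bX\rangle_0^2=v_{ba},\qquad 
\mathcal N_\delta(S)=\prod_{e\in E}\max\big(\langle F_e\rangle_0^2,\delta\big)\,\operatorname{Haf}_W\!\Big(\frac{\max(v_{ab},\delta)}N\Big). \tag{6}$$

**Theorem 1.** *There is $q\in[2,\infty)$, depending only on the model and $T$, with the following property. For every $\delta\in(0,1]$ there is a constant $K$ such that, for all $1\le n\le N$ and all local observables with $\langle|F_a|^q\rangle_0\le1$,*

$$\mathbb E_J(\mathcal M-\mathcal W)^2+\big|\mathbb E_J\mathcal W^2-\mathcal N_0(S)\big|\le\big(e^{Kn^2/N}-1\big)\,\mathcal N_\delta(S). \tag{7}$$

For fixed $n$, this gives the root-mean-square error $O(N^{-m/4-1/2})$ of Ref. [4]. For growing $n$, suppose that the $v_{ab}$ and $\langle F_e\rangle_0^2$ stay bounded away from zero. Then $\mathcal N_\delta=\mathcal N_0$ for small $\delta$, and

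$$\frac{\mathbb E_J(\mathcal M-\mathcal W)^2}{\mathbb E_J\mathcal W^2}=O\!\Big(\frac{n^2}N\Big)\qquad\text{for } n=o(\sqrt N).$$

The second theorem describes the breakdown at the scale $\sqrt N$. Let every neuron in $S=W$ carry the same odd observable $F$, and drop the site labels from $\mathcal A$ and $v$. Writing $\operatorname{cum}_0$ for mean-field cumulants, put

$$\theta=\sum_{X_1,\dots,X_4\in\mathcal A}\operatorname{cum}_0(X_1,X_2,X_3,X_4)^2+4\sum_{X_1,X_2,X_3\in\mathcal A}\operatorname{cum}_0(F,X_1,X_2,X_3)^2 . \tag{8}$$

**Theorem 2.** *Suppose that $\langle|F|^q\rangle_0<\infty$ and $v>0$. Then $\theta<\infty$. If $m$ is even and $m/\sqrt N\to\tau\in[0,\infty)$, then*

$$\frac{\mathbb E_J[\mathcal M\mathcal W]}{(\mathbb E_J\mathcal M^2\;\mathbb E_J\mathcal W^2)^{1/2}}\longrightarrow\exp\Big(-\frac{\theta\tau^2}{48v^2}\Big). \tag{9}$$

*For $\phi(x)=\tanh(gx)$, $x(0)=0$, $\xi^c=0$ and $F=\varphi(T)$, both $v$ and $\theta$ are positive for all $g,\sigma,T>0$.*

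Thus the Wick formula for the tanh network fails at $m\sim\tau\sqrt N$ for every $\tau>0$. Multiplying it by a deterministic factor does not repair it.

Our hypotheses are narrower than those of Ref. [4] in some respects. That calculation concerns a stationary state, allows vanishing noise, and requires only finite moments of the weights. Our theorems do not cover those cases. They do allow arbitrarily weak noise and arbitrarily strong coupling.

## III. Setup

Replacing $(J,\phi)$ by $(J/\sigma,\sigma\phi)$ leaves the dynamics, $\Gamma$ and the arms unchanged, so we set $\sigma=1$. The letter $K$ denotes constants independent of $N$, $n$ and the observables. Its value may change between occurrences.

### A. Generating functional

For $s\in[0,1]$ and independent copies $\eta_i$ of $\eta$, consider the network

$$dx_i=(-x_i+\xi_i^c)\,dt+d\tilde B_i+dU_i,\qquad dU_i=\Big[s\sum_jJ_{ij}\varphi_j+\sqrt{1-s^2}\,\eta_i\Big]dt+dB_i . \tag{10}$$

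At $s=1$ this is Eq. (1). At $s=0$ it consists of independent copies of Eq. (2). The output $\varphi_i$ is a function of $(\zeta_i,U_i)$ that is causal in $U_i$. For $I\subset S$, let $F_I=\prod_{a\in I}F_a$, and let $\Phi^x_I(s)$ be its average in Eq. (10) at fixed $J$.

We next construct a linear network with the same weights. For odd $F_a$, decompose under the mean-field law

$$\varphi(t)=U(R(t,\cdot))+\varphi^\perp(t),\qquad F_a=U(D_a)+F_a^\perp, \tag{11}$$

where $U(h)=\int h\,dU$. The residuals are uncorrelated with $U$ and $B$. Indeed, the conditional mean of $B(h)$ given $(\zeta,U)$ is $U((1+C)^{-1}h)$, so

$$\langle F_aU(h)\rangle_0=(D_a,(1+C)h)=\langle U(D_a)U(h)\rangle_0 .$$

The claim for $B$ is the definition of $D_a$. The same argument applies to $\varphi(t)$, for which Gaussian integration by parts gives $D=R(t,\cdot)$.

Replace the residuals by a centered Gaussian family with the same covariance, independent of $(\eta,B)$. This family takes over the role of $\zeta$, and Eq. (11) defines a *linear neuron*. All second moments of $(\varphi,F_a,B)$ are unchanged. Replace each even observable by the constant $\langle F_e\rangle_0$. Let $\Phi_I^y(s)$ be the average of $F_I$ when linear neurons are coupled through the second equation in (10).

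To evaluate it, let $\chi_i$ and $\vartheta_a$ be the right-hand sides of Eq. (11) with the term $sJ\varphi$ omitted from $dU$. Solving $\varphi=sJR\varphi+\chi$ gives

$$F_a=\vartheta_a+(D_a,(\mathcal G(s)\chi)_a),$$

where $\mathcal G(s)$ is $\mathcal G$ with $J$ replaced by $sJ$. The pairs $(\chi_a,\vartheta_a)$ are Gaussian and independent across sites. Their input covariance is smaller than the mean-field one by $s^2C$. Hence $\operatorname{Cov}\chi=C-s^2RCR^\top$ and $\operatorname{Cov}(\chi_a,\vartheta_a)=P_a-s^2RCD_a$. Wick's theorem gives

$$\Phi_I^y(s)=\prod_{e\in I\cap E}\langle F_e\rangle_0\,\operatorname{Haf}_{I\cap W}(\Gamma(s)), \tag{12}$$

where $\Gamma(s)$ is Eq. (3) with $J\to sJ$ and the explicit $\sigma^2\to s^2$. In particular, $\Phi_S^x(1)=\mathcal M$ and $\Phi_S^y(1)=\mathcal W$.

Both networks have an expansion of the form used in Ref. [4]. Let $B_i'$ be further independent Brownian motions, included in $\langle\cdot\rangle_0$, and put $Z_i=B_i+\mathrm iB_i'$. This process plays the role of the response field. Define

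$$A_{ij}=\int_0^T\varphi_j\,dZ_i,\qquad \Lambda_i=\mathbb E_{\eta'}Z_i(\eta')^2,$$

where $\eta'$ is an independent copy of $\eta$. For either network, each fixed $J$, and sufficiently small $s$,

$$\Phi_I(s)=\Big\langle F_I\exp\Big(s\sum_{i,j}J_{ij}A_{ij}-\frac{s^2}2\sum_i\Lambda_i\Big)\Big\rangle_0 . \tag{13}$$

To prove this, replace $\sqrt{1-s^2}$ in Eq. (10) by $\sqrt{1+\omega}$. The Girsanov density for an added drift $h$ is the average over $B'$ of $\exp\sum_i\int h_i\,dZ_i$. The variables $\int\varphi_i^2$, $\int\eta_i^2$, $|A_{ij}|$ and $|\Lambda_i|$ have some finite exponential moment. This gives Novikov's condition and justifies differentiation for small parameters.

Taking $h=sJ\varphi+(\sqrt{1+\omega}-1)\eta$ shows that the average is analytic near $(s,\omega)=(0,0)$. For $\omega\ge0$ we may instead take $h=sJ\varphi+\sqrt\omega\,\eta'$. Integrating out $\eta'$ gives Eq. (13) with $\omega$ in place of $-s^2$. Both sides are analytic, so the identity extends to $\omega=-s^2$.

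### B. Diagram definitions

For $\alpha,\beta\in\{x,y\}$, define

$$M_I^{\alpha\beta}(s)=\mathbb E_J\big[\Phi_I^\alpha(s)\,\Phi_I^\beta(s)\big].$$

The error in Theorem 1 is $M_S^{xx}-2M_S^{xy}+M_S^{yy}$ at $s=1$. We omit $\alpha\beta$ from statements that hold in every case. By exchangeability, $M_I$ depends only on $N$ and the list of observables. We may therefore regard it as a sequence indexed by $N\ge|I|$. By sign symmetry, it vanishes when $|I\cap W|$ is odd.

Take two independent replicas of Eq. (13), the first of type $\alpha$ and the second of type $\beta$. Put $u_a=F_a^1F_a^2$. Proposition 3 below and Cauchy's formula allow us to average the Taylor coefficients over $J$. As formal power series in $s$,

$$M_I=\Big\langle e^{\mathcal V}\prod_{a\in I}u_a\Big\rangle_0,\qquad \mathcal V=\sum_{k\ge1}\Big(\frac{s^2}N\Big)^k\sum_{i,j}V_k(i,j). \tag{14}$$

Here

$$V_1=A_{ij}^1A_{ij}^2+V^{11}+V^{22},\qquad V^{\nu\nu}=\tfrac12\big[(A_{ij}^\nu)^2-\Lambda_i^\nu\big]. \tag{15}$$

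For $k\ge2$, $V_k=c_{2k}(A_{ij}^1+A_{ij}^2)^{2k}/(2k)!$, where $c_{2k}$ is the corresponding cumulant of $\sqrt NJ_{ij}$.

Define $\kappa_I$ by $M_I=\sum_\pi\prod_{I'\in\pi}\kappa_{I'}$, where $\pi$ runs over the partitions of $I$. Since $M_\emptyset=1$, the cumulant expansion gives

$$\kappa_I=\sum_{r\ge0}\frac1{r!}\operatorname{cum}_0\big((u_a)_{a\in I},\underbrace{\mathcal V,\dots,\mathcal V}_{r}\big). \tag{16}$$

Expand each $\mathcal V$, and draw $V_k(i,j)$ as an edge from $j$ to $i$ of weight $k$. The resulting multigraph is a *diagram*. Its vertices in $I$ are called *tagged*. Different sites are independent under $\langle\cdot\rangle_0$, so only connected diagrams contribute.

We say that a sequence of power series has *order at least $k$* if, for each $d$, its coefficient of $s^d$ is a polynomial in $1/N$ of degree at most $d$ that is divisible by $N^{-k}$. Orders add under multiplication.

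## IV. Sketch of the proof

Power counting shows that $\kappa_I$ has order at least $|I|-1$. The leading diagrams with one even or two odd tagged vertices involve only means and second moments of a single neuron. They are therefore the same for the two networks. We remove these common parts exactly, including all their products, and obtain remainders $\gamma_I$ of high order.

We then need to convert orders into numerical bounds at $s=1$. The only estimate required is $|\gamma_I(s)|\le K^{|I|}$ on a complex neighborhood of $[0,1]$ that does not depend on $N$. Polynomial inequalities improve this to $K^{|I|}(|I|/N)^k$ for a series of order at least $k\le|I|$.

The factors $K^{|I|}$ multiply only the remainders. Summing over $I$ therefore produces the relative error $e^{Kn^2/N}-1$. At $n\sim\sqrt N$, the surviving corrections are products of trees with four tagged vertices. They exponentiate and give Eq. (9).

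## V. Proof

### A. Leading order diagrams

Consider a connected diagram with $r$ edges, total weight $d\ge r$, and $w$ untagged vertices. Summing over the labels of the untagged vertices gives the factor

$$s^{2d}N^{-d}(N-|I|)(N-|I|-1)\cdots(N-|I|-w+1),$$

valid for all $N\ge|I|$. Connectedness implies $w+|I|-1\le r$. Thus $\kappa_I$ has order at least $|I|-1$. Only trees whose edges all have weight one contribute to its coefficient of $N^{1-|I|}$. Each such oriented tree is counted once, because the orderings of its edges cancel $1/r!$. Three rules evaluate these trees.

*Leaf rule.* For $i\ne j$, each of the three terms in Eq. (15) has mean zero when either endpoint alone is integrated out. At $j$ this follows from $\langle\varphi\rangle_0=0$ and the definition of $\Lambda_i$. At $i$ it follows from $\langle Z(h)\rangle_0=\langle Z(h)^2\rangle_0=0$. For $V^{\nu\nu}$, it suffices to integrate out replica $\nu$ of that endpoint.

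Consequently, a moment or cumulant vanishes if some site occurs in only one factor and that factor is an edge or an odd-site $u_a$. In particular, every leaf of a contributing tree is tagged.

*Parity rule.* Suppose that the tagged vertices are all odd and even in number. Cut an edge, and reverse the sign of every replica-1 variable on one side. This preserves the law and all other edges. It follows that an edge with an odd number of tagged vertices on each side contributes only through $A^1A^2$. Every other edge contributes only through $V^{11}+V^{22}$.

*Arm rule.* In one replica, take a path starting at an odd tagged vertex $a$, with the factor $F_a$ and one factor $A$ on each edge. Integrate out its sites in order, leaving the last. The first step gives $(D_a,\varphi)$ or $Z(P_a)$, according to the orientation of the edge. At each later step the two orientations give

$$(f,\varphi)\mapsto(f,R\varphi)\ \text{ or }\ Z(Cf),\qquad Z(h)\mapsto0\ \text{ or }\ Z(Rh).$$

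The orientations that avoid the zero give each arm in Eq. (5) exactly once, with $Z$ in place of $B$. The rule is the same for both networks. Replacing $Z$ by $B$ changes neither covariances with observables nor fourth cumulants, because $B'$ is an independent Gaussian process.

For a single even site $e$, the leaf rule leaves only the tree with no edges. For two odd sites $a,b$, it leaves only paths from $a$ to $b$. Every nonempty proper subcollection of the factors of such a path has mean zero, so its cumulant equals its moment. By the parity and arm rules, this moment is $\langle F_bX\rangle_0^2$ for the corresponding arm $X$. Hence

$$\kappa_{\{e\}}=\langle F_e\rangle_0^2+(\text{order}\ge1),\qquad \kappa_{\{a,b\}}=\frac{v_{ab}(s)}N+(\text{order}\ge2), \tag{17}$$

where $v_{ab}(s)=\sum_{X\in\mathcal A_a}s^{2|X|}\langle F_bX\rangle_0^2$. The bound on $\|R^k\|$ makes this function entire and locally bounded, uniformly in the observables.

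### B. Cancellation of the pairings

Let $\tilde\kappa$ be $\kappa$ with the two explicit terms in Eq. (17) subtracted. Define

$$G_I=\prod_{e\in I\cap E}\langle F_e\rangle_0^2\,\operatorname{Haf}_{I\cap W}\!\Big(\frac{v(s)}N\Big),\qquad \gamma_I=\sum_\pi\prod_{I'\in\pi}\tilde\kappa_{I'},$$

with $G_\emptyset=\gamma_\emptyset=1$. Both vanish when $|I\cap W|$ is odd. For the remaining sets, write

$$|I\cap W|=2k_1,\qquad |I\cap E|=k_2,\qquad j(I)=k_1+k_2 .$$

Expanding the products over partitions gives

$$M_I=\sum_{I'\subset I}\gamma_{I'}G_{I\setminus I'},\qquad \gamma_I=\sum_{I'\subset I}(-1)^{j(I')}G_{I'}M_{I\setminus I'}. \tag{18}$$

Each $\tilde\kappa_I$ has order at least $k_1+j/2$. For $j=1$ this is Eq. (17). For $j\ge2$ it follows from $|I|-1=k_1+j-1$. Since $k_1+j/2$ is additive over blocks,

$$\gamma_I\ \text{ has order at least }\ k_1+\lceil j/2\rceil. \tag{19}$$

### C. Large-$N$ analysis

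The following proposition is proved in Appendix B.

**Proposition 3.** *There are $\rho>0$, $q\in[2,\infty)$ and $K$ such that the following holds on $\Omega=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\rho\}$. If $\langle|F_a|^q\rangle_0\le1$ and $N\ge|I|$, then $\Phi_I^x$ and $\Phi_I^y$ extend holomorphically to $\Omega$ for almost every $J$, and*

$$\sup_{s\in\Omega}\mathbb E_J|\Phi_I^\alpha(s)|^2\le K^{|I|},\qquad\alpha\in\{x,y\}.$$

It follows that $M_I$ is holomorphic and bounded by $K^{|I|}$ on $\Omega$. We also have $|G_I|\le K^{|I|}$, because $(2k_1-1)!!\le N^{k_1}$. The second identity in Eq. (18) therefore gives

$$\sup_\Omega|\gamma_I|\le K^{|I|}\qquad(N\ge|I|). \tag{20}$$

The next lemma combines the polynomial method [10,11] with re-expansion of a Taylor series after a change of variable, as in Ref. [12].

**Lemma 4.** *Let $1\le k\le l$. Suppose that $(f_N)_{N\ge l}$ are holomorphic on $\Omega$, are bounded by one, and have order at least $k$. For each compact $\Omega'\subset\Omega$,*

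$$\sup_{\Omega'}|f_N|\le(Kl/N)^k,$$

*where $K$ depends only on $\Omega$ and $\Omega'$.*

*Proof.* We use two inequalities for a polynomial $h$ of degree at most $d$. The first is the interpolation bound of Ref. [11, Sec. 3]. There are universal constants $c_0\in(0,1/2]$ and $K_0$ such that

$$\sup_{[0,\varepsilon]}|h|\le K_0\sup_{N\in\mathbb N,\ 1/N\le2\varepsilon}|h(1/N)|\qquad(0<\varepsilon\le c_0/d).$$

The second is V. A. Markov's inequality,

$$\sup_{[0,\varepsilon]}|h^{(k)}|\le\frac{(2d^2/\varepsilon)^k}{(2k-1)!!}\sup_{[0,\varepsilon]}|h| .$$

Let $\psi$ map the unit disk conformally onto $\Omega$, with $\psi(0)=0$. Then

$$f_N(\psi(z))=\sum_{d\ge k}h_d(1/N)z^d ,$$

where $h_d$ is a polynomial of degree at most $d$ vanishing to order $k$ at zero. Cauchy's estimate gives $|h_d(1/N)|\le1$ for $N\ge l$.

Apply both inequalities to the real and imaginary parts of $h_d$, with $\varepsilon=c_0/(d+l)$. Taylor's theorem and $k!\,(2k-1)!!\ge(k/e)^{2k}$ give

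$$|h_d(1/N)|\le\Big(\frac{Kd^2(d+l)}{k^2N}\Big)^k$$

when $1/N\le\varepsilon$. The bound also holds for the remaining $N\ge l$, since its right-hand side is then at least one.

On $\psi^{-1}(\Omega')$ we have $|z|\le e^{-c}$ for some $c>0$. Moreover, $d\le Kk\,e^{cd/(6k)}$ and $d+l\le Kl\,e^{cd/(6k)}$. The $d$th term is thus at most $(Kl/N)^ke^{-cd/2}$. Summing over $d$ proves the lemma. ∎

Equations (19) and (20) and Lemma 4 now yield

$$|\gamma_I(1)|\le K^{|I|}\,(|I|/N)^{k_1+\lceil j/2\rceil}. \tag{21}$$

### D. Resummation

We prove Theorem 1. Set $s=1$, so that $G_I=\mathcal N_0(I)\le\mathcal N_\delta(I)$. For any symmetric matrix $w$, marking $k_1$ pairs in a pairing of $W$ gives

$$\sum_{I\subset W,\ |I|=2k_1}\operatorname{Haf}_I(w)\operatorname{Haf}_{W\setminus I}(w)=\binom{m/2}{k_1}\operatorname{Haf}_W(w).$$

If every entry of $w$ is at least $\delta/N$, then $\operatorname{Haf}_I(w)\ge(2k_1-1)!!\,(\delta/N)^{k_1}$. Summing over the subsets of $S$ with given $(k_1,k_2)$ therefore gives

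$$\sum_I\mathcal N_\delta(S\setminus I)\le\binom{m/2}{k_1}\binom{|E|}{k_2}\frac{N^{k_1}}{\delta^{j}(2k_1-1)!!}\,\mathcal N_\delta(S). \tag{22}$$

Insert Eqs. (21) and (22) into the first identity in Eq. (18). Use $|I|\le2j$, the bound $|I|^{k_1}/(2k_1-1)!!\le e^{|I|}$, and Vandermonde's identity. The result is

$$\frac{|M_S-G_S|}{\mathcal N_\delta(S)}\le\sum_{j=1}^nK^j\binom nj\Big(\frac jN\Big)^{\lceil j/2\rceil}\le2\sum_{u\ge1}\frac1{u!}\Big(\frac{K'n^2}N\Big)^u. \tag{23}$$

In the last step we put $u=\lceil j/2\rceil$ and used $\binom nj\le(en/j)^{2u}$ and $j^u\ge u!$.

The same $G_S$ appears for all three choices of $\alpha\beta$. It cancels from $M_S^{xx}-2M_S^{xy}+M_S^{yy}$, which bounds the first term in Eq. (7). The case $yy$ bounds the second. Increasing $K$ absorbs the numerical prefactor and proves Theorem 1. ∎

### E. The threshold

We prove Theorem 2. By homogeneity we may assume $\langle|F|^q\rangle_0\le1$. Write $\gamma_l$ for $\gamma_I$ with $|I|=l$, and put

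$$\theta_N(s)=N^3\big(\gamma_4^{xx}-2\gamma_4^{xy}+\gamma_4^{yy}\big)(s).$$

By Lemma 4, each $N^3\gamma_4^{\alpha\beta}$ is locally bounded on $\Omega$, uniformly in $N$. We have $\gamma_4=\kappa_4+3\tilde\kappa_2^2$, and the last term has order at least four. The Taylor coefficients of $\theta_N$ therefore converge to sums over trees with four tagged vertices. Appendix C identifies the limiting series as Eq. (8), with each term multiplied by $s^{2\sum_i|X_i|}$.

By Montel's theorem and uniqueness of Taylor series, $\theta_N$ converges locally uniformly on $\Omega$. The limit has nonnegative Taylor coefficients and no singularity on $[0,1]$. Pringsheim's theorem shows that its radius of convergence exceeds one. Hence $\theta<\infty$ and $\theta_N(1)\to\theta$.

The case $\tau=0$ follows from Eq. (23), so let $\tau>0$. At $s=1$, Eq. (18) reads

$$\frac{M_S}{G_S}=\sum_{j\ge0}\binom{m/2}{j}\frac{N^j\gamma_{2j}}{v^j(2j-1)!!}. \tag{24}$$

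Equation (23) supplies a summable majorant independent of $N$. We may therefore take the limit term by term. By Eq. (21), the terms with odd $j$ tend to zero.

For $j=2u$, a block of size $2k$ in $\gamma_{4u}$ has order at least $3k/2$, and the inequality is strict unless $k=2$. Consequently,

$$\gamma_{4u}-\frac{(4u)!}{u!\,24^u}\,\gamma_4^u$$

has order at least $3u+1$. By Lemma 4 it is $O(N^{-3u-1})$. Since $\binom{m/2}{j}/(2j-1)!!\sim m^j/(2j)!$, Eq. (24) becomes

$$\frac{M_S^{\alpha\beta}}{G_S}=\exp\Big(\frac{\tau^2N^3\gamma_4^{\alpha\beta}(1)}{24v^2}\Big)+o(1).$$

The exponents are bounded. Dividing the $xy$ expression by the geometric mean of the other two gives Eq. (9). The positivity of $v$ and $\theta$ for the tanh network is verified in Appendix C. ∎

## VI. Conclusion

The fixed-connectivity Wick formula holds for $o(\sqrt N)$ distinct neurons, and this range cannot be enlarged in general. At the threshold, its failure is measured by one number $\theta$, a sum of squared fourth cumulants of the mean-field neuron.

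Our constants depend on $T$ and on the noise strength. The main use of these two restrictions is in Proposition 3. A version of that proposition for the stationary or noiseless network is the principal missing step toward the same threshold in those settings. We leave it open.

## Appendix A: Exponential martingales with complex drift

Let $\hat B$ be a Brownian motion of any dimension. For a complex progressively measurable drift $b$, write $\mathcal E(b)=\exp\big(\int_0^Tb^\top d\hat B-\frac12\int_0^Tb^\top b\,dt\big)$.

**Lemma 5.** *For each $\varepsilon>0$ there are $p>1$ and $\lambda<\infty$, depending only on $\varepsilon$ and $T$, with the following property. If $\mathbb Ee^{\varepsilon|b_t|^2}\le L$ and $\mathbb Ee^{\lambda|\operatorname{Im}b_t|^2}\le L$ for all $t\le T$, then $\mathbb E|\mathcal E(b)|^p\le L$.*

*Proof.* Let $a=\operatorname{Re}b$. Write $\mathcal E_{t,t'}$ for the exponential over $[t,t']$, and put $X_t=\mathcal E_{0,t}(a)$. For $1<p\le2$,

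$$X_{t'}^p=\big[X_t^{p^2}\mathcal E_{t,t'}(p^2a)\big]^{1/p}\exp\Big(\frac{p(p^2-1)}2\int_t^{t'}|a|^2\Big).$$

With $p'=p/(p-1)$ we have $p'p(p^2-1)/2\le6$. For $t'-t\le\varepsilon/6$, Hölder's inequality, the supermartingale property and Jensen's inequality give

$$\mathbb EX_{t'}^p\le(\mathbb EX_t^{p^2})^{1/p}L^{1/p'}.$$

Start from $X_0=1$ and iterate $\lceil6T/\varepsilon\rceil$ times, taking the square root of the exponent at each step. This produces $p>1$ with $\mathbb EX_T^{p^2}\le L$. Finally,

$$|\mathcal E(b)|=X_T\exp\Big(\frac12\int_0^T|\operatorname{Im}b|^2\Big).$$

Another application of Hölder's and Jensen's inequalities proves the claim with $\lambda=Tpp'/2$. ∎

## Appendix B: Uniform analyticity

### 1. The linear network

Equation (12) is entire in $s$. Let $l=|I\cap W|$ be positive and even, the other cases being trivial. Use Eq. (3) also on the diagonal, which does not enter the hafnian. The bound on $\|R^k\|$ gives $\|\mathcal G(s)\|\le Ke^{K\|J\|}$ for $|s|\le2$. Thus $\Gamma(s)$ is a complex symmetric $l\times l$ matrix of norm at most $Ke^{K\|J\|}$.

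Takagi's factorization gives $\Gamma=LL^\top$ with $\|L\|^2=\|\Gamma\|$. Let $z$ be a standard Gaussian vector in $\mathbb R^l$. By the arithmetic–geometric mean inequality,

$$|\operatorname{Haf}\Gamma|=\Big|\mathbb E\prod_a(Lz)_a\Big|\le\|\Gamma\|^{l/2}\,\mathbb E(|z|^2/l)^{l/2}\le(2\|\Gamma\|)^{l/2}.$$

For sub-Gaussian weights, $\mathbb P(\|J\|>t)\le2e^{-cNt^2}$ for $t\ge K$ [13, Theorem 4.4.5]. Hence $\mathbb E_Je^{Kl\|J\|}\le(\mathbb E_Je^{KN\|J\|})^{l/N}\le K'^{\,l}$. This proves Proposition 3 for $\Phi^y$.

### 2. Two-replica densities

For the nonlinear network we use Girsanov's theorem and Gaussian averaging, following Refs. [7,9]. Let $\mathbb E_0$ denote the mean-field law of two replicas, so that $U_a$ and $\varphi_a$ take values in $\mathbb R^2$. The filtration is generated by the $U_a$. The $\zeta_a$ and all auxiliary independent variables are revealed at time zero.

Put $\mathcal L_a(h)=\exp(\int h^\top dU_a-\frac12\int h^\top h\,dt)$ and

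$$h_a^\nu=s_\nu\sum_jJ_{aj}\varphi_j^\nu+\sqrt{1-s_\nu^2}\;\eta_a'^{\,\nu},\qquad\nu=1,2,$$

where the $\eta_a'^{\,\nu}$ are fresh copies of $\eta$. Let $p_a=\mathbb E_{J,\eta'}\mathcal L_a(h_a)$, and let $p_a^0$ be its value at $s_1=s_2=0$. The latter is the mean-field density of $U_a$ with respect to Wiener measure. For $s_1,s_2\in[0,1]$, Girsanov's theorem gives

$$\Phi_I^x(s_1)\Phi_I^x(s_2)=\mathbb E_0\mathbb E_{\eta'}\Big[F_I^1F_I^2\prod_{a=1}^N\frac{\mathcal L_a(h_a)}{p_a^0}\Big]. \tag{B1}$$

The right-hand side factorizes over replicas. We use each factor to define $\Phi_I^x$ at complex $s$, and check convergence in Sec. B4.

We take each $s_\nu$ within a small distance $\rho_0\le1$ of $[0,1]$. There,

$$\big|\operatorname{Im}\sqrt{1-s^2}\big|^2\le3\operatorname{dist}(s,[0,1]). \tag{B2}$$

The sign of the square root does not affect averages over $\eta'$.

### 3. Gaussian rows

Let $p_a^G$ denote $p_a$ for Gaussian weights. Expand $\eta'$ in the eigenfunctions of $C$. Then $h_a(t)=g(t)^\top z$, where $z$ is a standard Gaussian sequence and $g(t):\mathbb C^2\to\ell^2$ is adapted and independent of the label $a$. Boundedness of $\phi$ and Eq. (B2) give $\|g(t)\|\le K$ and $\|\operatorname{Im}g(t)\|^2\le K\rho_0$.

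Put $\Sigma_t=\int_0^tgg^\top$ and $w_a(t)=\int_0^tg\,dU_a$. Choose $\rho_0$ so that $\operatorname{Re}\Sigma_t\ge-1/2$. Then $\|(1+\Sigma_t)^{-1}\|\le2$. Gaussian integration and Itô's formula give

$$p_a^G=\frac{\exp\big[\frac12w_a(T)^\top(1+\Sigma_T)^{-1}w_a(T)\big]}{\det(1+\Sigma_T)^{1/2}}=\mathcal L_a(\mu_a),\qquad \mu_a(t)=g(t)^\top(1+\Sigma_t)^{-1}w_a(t).$$

Let $\mu_a^0$ be $\mu_a$ at $s_1=s_2=0$. It is the conditional mean of $\eta_a(t)$ given the past of $U_a$, so it is Gaussian with bounded variance. The innovations $\hat B_a=U_a-\int\mu_a^0\,dt$ are independent Brownian motions under $\mathbb E_0$. With respect to them,

$$\mathcal L_a(h)/p_a^0=\mathcal E(h-\mu_a^0). \tag{B3}$$

Call a nonnegative variable $X$ *tame* if $\mathbb E_0e^{\varepsilon X}\le2$ for some $\varepsilon>0$ independent of $N,t,s_1,s_2$. By convexity, tameness is preserved by constant multiples, by averages, and by sums of a bounded number of terms. We claim that

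$$\sum_{a=1}^N|\mu_a(t)-\mu_a^0(t)|^2\ \text{ is tame}. \tag{B4}$$

Fix $t$. Equip $[0,t]$ with Lebesgue measure plus a unit mass at $t$, and use the resulting $L^2$ norms for functions and kernels. Let $\mathsf s=\operatorname{diag}(s_1,s_2)$ and define

$$\Delta_j(r,r')=\varphi_j(r)\varphi_j(r')^\top-C(r,r')\mathbb 1_2,\qquad\Delta_{\mathcal R}=\frac1N\sum_{j\in\mathcal R}\Delta_j .$$

Write $\Delta$ when $\mathcal R=\{1,\dots,N\}$. The $\Delta_j$ are independent, centered and bounded. Pinelis's inequality for Hilbert-space-valued sums [14, Theorem 3.5] gives $\mathbb P(\|\Delta_{\mathcal R}\|>r)\le2e^{-cNr^2}$. Thus $N\|\Delta_{\mathcal R}\|^2$ is tame, uniformly in $\mathcal R$.

The kernel $Q(r,r')=g(r)^\top g(r')$ equals $C\mathbb 1_2+\mathsf s\Delta\mathsf s$. The function $y_a(r)=g(r)^\top w_a(t)$ equals $y_a^0+N^{-1}\sum_jY_{aj}$, where

$$y_a^0(r)=\int_0^tC(r,r')\,dU_a(r'),\qquad Y_{aj}(r)=\mathsf s\varphi_j(r)\int_0^t\varphi_j^\top\mathsf s\,dU_a-\mathsf s^2y_a^0(r).$$

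Regard $g$ as the operator $f\mapsto\int_0^tgf\,dr$. We have $(1+Q)^{-1}=1-g^\top(1+\Sigma_t)^{-1}g$, so this inverse is bounded by $K$. The companion identity $(1+\Sigma_t)^{-1}=1-g(1+Q)^{-1}g^\top$ gives

$$\mu_a(t)=y_a(t)-\int_0^tQ(t,r)\,[(1+Q)^{-1}y_a](r)\,dr. \tag{B5}$$

By the resolvent identity,

$$|\mu_a(t)-\mu_a^0(t)|\le K\Big(\|\Delta\|\,\|y_a^0\|+\frac{\|Y_{aa}\|}N+\Big\|\frac1N\sum_{j\ne a}Y_{aj}\Big\|\Big).$$

We square, sum over $a$, and treat the three terms in turn.

*First term.* Since $\|\Delta\|\le K$, for any constant $K_1$,

$$\|\Delta\|^2\sum_a\|y_a^0\|^2\le K_1N\|\Delta\|^2+K\Big(\sum_a\|y_a^0\|^2-K_1N\Big)_+ .$$

The $y_a^0$ are i.i.d. Gaussian with bounded second moment. Choose $\varepsilon$ and $K_1$ so that $\mathbb E_0e^{\varepsilon\|y_a^0\|^2}\le e^{\varepsilon K_1}$. Both terms on the right are then tame.

*Second term.* Since $\varphi$ is bounded and $dU=\eta\,dt+dB$, the variable $\|Y_{aa}\|$ is sub-Gaussian. Hence $N^{-2}\sum_a\|Y_{aa}\|^2$ is tame.

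*Third term.* Let $\mathcal R$ be a uniformly random subset of the sites. The vector $(\sum_{j\ne a}Y_{aj})_a$ is the average over $\mathcal R$ of $(4\,\mathbf 1_{a\notin\mathcal R}\sum_{j\in\mathcal R}Y_{aj})_a$. By convexity it suffices to treat a fixed $\mathcal R$.

Condition on the sites in $\mathcal R$. For $a\notin\mathcal R$, the variables

$$\frac1N\sum_{j\in\mathcal R}Y_{aj}=\int_0^t\mathsf s\Delta_{\mathcal R}(\cdot,r')\,\mathsf s\,dU_a(r')$$

are independent centered Gaussians, with second moment at most $K\|\Delta_{\mathcal R}\|^2\le K'$. A centered Gaussian vector satisfies $\mathbb Ee^{\varepsilon\|Y\|^2}\le e^{2\varepsilon\mathbb E\|Y\|^2}$ whenever $\varepsilon\mathbb E\|Y\|^2\le1/4$. The conditional exponential moment of the sum of squares is therefore at most $e^{K\varepsilon N\|\Delta_{\mathcal R}\|^2}$. This proves Eq. (B4).

Now specialize to $(s_1,s_2)=(s,\bar s)$, where $|s-s_0|<\rho\le\rho_0/2$ and $s_0\in[0,1]$. Evaluate $\mu-\mu^0$ at the parameters $(s_0+z(s-s_0),\,s_0+z(\bar s-s_0))$. By Eq. (B5), it is holomorphic for $|z|\le\rho_0/\rho$ and real at $z=0$. Cauchy's formula bounds its imaginary part at $z=1$ by $2\rho/\rho_0$ times its mean norm on the boundary circle. Jensen's inequality and Eq. (B4) show that

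$$\rho^{-2}\sum_a|\operatorname{Im}\mu_a(t)|^2\ \text{ is tame, uniformly in }\rho. \tag{B6}$$

### 4. General weights

We compare $p_a$ with $p_a^G$ by Lindeberg replacement, which Ref. [8] used for related densities. Replace the entries of row $a$ by Gaussian ones, one at a time. As a function of the entry $y$ being replaced, $f(y)=\mathcal L_a(h_a)$ is entire. Taylor's and Cauchy's formulas give

$$\Big|f(y)-\sum_{k\le3}\frac{f^{(k)}(0)}{k!}y^k\Big|\le4y^4\,\mathbb E_{r,z}|f(ry+z)|,$$

where $r$ is uniform on $[0,1]$ and $z$ is uniform on the unit circle. For small $\rho$, all these terms are integrable in the row and in $\eta'$. The first three moments of the two weight laws agree, and their fourth moments are $O(N^{-2})$. Summing over the entries gives

$$|p_a-p_a^G|\le\frac KN\,\tilde{\mathbb E}\,|\mathcal L_a(\tilde h_a)|. \tag{B7}$$

Here $\tilde{\mathbb E}$ is a probability average over variables independent of the paths. The drift $\tilde h_a$ is $h_a$ with a partly Gaussian row, in which one uniformly chosen entry is replaced by $ry+z$. The law of $y$ is a mixture of the two weight laws, each biased by $y^4$, and is still sub-Gaussian.

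For a set $\mathcal R$ of rows, define

$$b_a^{\mathcal R}=\tilde h_a-\mu_a^0\quad(a\in\mathcal R),\qquad b_a^{\mathcal R}=\mu_a-\mu_a^0\quad(a\notin\mathcal R).$$

Use independent auxiliary variables for different rows. Given the paths, the $\tilde h_a(t)$ are independent and uniformly sub-Gaussian, because $\phi$ is bounded. By Eq. (B2), $|\operatorname{Im}\tilde h_a(t)|$ is at most a constant plus $\sqrt\rho$ times a uniformly sub-Gaussian variable.

Equation (B4) and the Cauchy–Schwarz inequality therefore give an $\varepsilon>0$, independent of $\rho$, such that

$$\mathbb E\,e^{\varepsilon|b_t^{\mathcal R}|^2}\le K^{1+|\mathcal R|}.$$

Let $p$ and $\lambda$ be the constants of Lemma 5 for this $\varepsilon$. By Eq. (B6), we can then choose $\rho$ so small that $\mathbb E\,e^{\lambda|\operatorname{Im}b_t^{\mathcal R}|^2}\le K^{1+|\mathcal R|}$ as well. Equations (B3) and (B7) and Lemma 5 give

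$$\Big\|\prod_{a=1}^N\frac{p_a}{p_a^0}\Big\|_{L^p}\le\sum_{\mathcal R}\Big(\frac KN\Big)^{|\mathcal R|}\|\mathcal E(b^{\mathcal R})\|_{L^p}\le K'\Big(1+\frac{K'}N\Big)^N\le K''. \tag{B8}$$

The same application of Lemma 5, with drift $h_a-\mu_a^0$ in every row, bounds the $L^p$ norm of the unaveraged product in Eq. (B1) by $K^N$. Thus Eq. (B1) converges absolutely, even after averaging over $J$, uniformly for $s\in\Omega$.

For fixed $J$ and fixed paths, each one-replica average over $\eta'$ is a convergent Gaussian integral that is even in $\sqrt{1-s^2}$. It is therefore holomorphic in $s$. For almost every $J$, the resulting integrand is absolutely integrable over the paths and over $s\in\Omega$. The mean-value inequality supplies domination on compact subsets, so $\Phi_I^x$ is holomorphic on $\Omega$.

Finally, $\overline{\Phi_I^x(s)}=\Phi_I^x(\bar s)$. Take $q=\max(2,p/(p-1))$. Fubini's theorem, Hölder's inequality, independence of the sites and Eq. (B8) give

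$$\mathbb E_J|\Phi_I^x(s)|^2=\mathbb E_0\Big[F_I^1F_I^2\prod_a\frac{p_a}{p_a^0}\Big]\le K\prod_{a\in I}\langle|F_a|^q\rangle_0^{2/q}\le K .$$

For $I=\emptyset$ we have $\Phi_I^x=1$ by analytic continuation. This proves Proposition 3. ∎

## Appendix C: Trees with four tagged vertices

We evaluate the contribution of each tree to $\kappa_4^{xx}-\kappa_4^{xy}-\kappa_4^{yx}+\kappa_4^{yy}$. All leaves are tagged, so each edge splits the tagged vertices as $1+3$ or $2+2$.

*Trees with a $2+2$ edge.* All such edges induce the same split. They form a path, which we call the bridge, whose interior vertices are untagged and have degree two. By the parity rule, each bridge edge carries $V^{11}$ or $V^{22}$. The other edges carry $A^1A^2$ and form two disjoint paths between tagged vertices.

If adjacent bridge edges have different types, the term vanishes by the leaf rule applied to one replica at their common vertex. Suppose instead that every bridge edge carries $V^{11}$. Then replica 2 occurs only on the two paths, with at most two factors at each site. Its averages depend only on second moments, so the term does not depend on $\beta$. Likewise, a bridge of type $V^{22}$ gives a term independent of $\alpha$. Both cancel from the alternating sum.

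*Trees with no $2+2$ edge.* Such a tree consists of four disjoint paths from a center to the tagged vertices. At most one path has length zero, in which case the center is tagged. Every edge carries $A^1A^2$. By the arm rule, the paths reduce to variables $X_1,\dots,X_4$ at the center, with $X_i=F$ for a path of length zero.

In the moment–cumulant formula, the leaf rule forces each block to be a union of at least two whole paths. The cumulant of the tree is therefore

$$\langle X_1X_2X_3X_4\rangle_0^\alpha\,\langle X_1X_2X_3X_4\rangle_0^\beta-\sum_{\{ij\},\{kl\}}\langle X_iX_j\rangle_0^2\langle X_kX_l\rangle_0^2,$$

where the sum runs over the three pairings. This sum is the same for both networks. The alternating sum is thus the square of the difference between the nonlinear and Gaussian fourth moments, namely $\operatorname{cum}_0(X_1,\dots,X_4)^2$. Summing over the arms, with four choices for a tagged center, gives Eq. (8) with the weights $s^{2\sum_i|X_i|}$.

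*The tanh network.* We restore $\sigma$. With $x(0)=0$ and $\xi^c=0$, the mean-field process $x$ is centered Gaussian. If $C\ge0$ pointwise, then $x$ has nonnegative covariances. Since $\phi$ is odd and increasing, so does $\varphi$. Schauder's theorem therefore applies within the pointwise nonnegative kernels, and the solution of Eq. (2) satisfies $C\ge0$.

For $F=\varphi(T)$, take the arm $X=\sigma B(P)$, where $P(t)=C(T,t)$. Because $C$ is continuous and $C(T,T)>0$,

$$c=\langle x(T)X\rangle_0=\sigma\int_0^Te^{-(T-t)}C(T,t)\,dt>0 .$$

Gaussian integration by parts gives

$$\langle FX\rangle_0=c\,\langle\phi'(x(T))\rangle_0>0,\qquad \operatorname{cum}_0(F,X,X,X)=c^3\langle\phi'''(x(T))\rangle_0 .$$

The last average is twice the derivative of $\langle\phi'(x(T))\rangle_0$ with respect to the variance of $x(T)$. It is strictly negative, because $x\phi''(x)<0$ for $x\neq0$. Hence $v>0$ and $\theta>0$.
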